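\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\el}{\underline{\eta}}
\newcommand{\eu}{\overline{\eta}}

\begin{document}
\title{A Short Proof of Finite/fixed-time Stabilization of Linear Systems under Dense State Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhou, Polyakov and Zheng on homogeneous stabilization of a controllable linear time-invariant (LTI) system from quantized states. The relative quantization error, measured in the canonical homogeneous norm, is assumed to be sufficiently small. If the feedback has no linear term, the closed loop is globally finite-time stable (negative degree) or nearly fixed-time stable (positive degree). Otherwise, it is locally finite-time or practically fixed-time stable, respectively. All four claims follow from the invariance of one ball in time-dilated coordinates. The homogeneous norm is never differentiated, and the additional Euclidean error bound and degree restrictions of the original statement are not needed.
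\end{abstract}

\section{Introduction}

A digital controller sees the state of a plant through a quantizer, which replaces each state by a point of a countable set. For a linear feedback, exponential stability survives this replacement if the relative error is small, as it is for a dense logarithmic quantizer \cite{elia}, \cite{fu}. Homogeneous feedbacks of nonzero degree provide finite-time or nearly fixed-time convergence \cite{bhat}, \cite{andrieu}, and they can be designed for any controllable LTI plant \cite{zimenko}, \cite{book}.

Zhou, Polyakov and Zheng \cite[Theorem 2]{source} proved that these rates are also preserved, at least locally or practically, if the relative error is small in the canonical homogeneous norm.\footnote{Statement numbers and comparisons refer to the 2023 arXiv version of \cite{source}.} This norm is defined implicitly. Their proof uses the formula for its gradient and the Lyapunov identity of the nominal loop, and bounds the error of the nonlinear control term by uniform continuity on a compact set. The linear control term is then treated inside and outside the unit ball, for each sign of the degree. That part requires a second error bound and further restrictions on the degree.

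A later paper \cite{limited} treats degree $-1$ with a finite spherical quantizer, again by differentiating the homogeneous norm. Nonlinear homogeneous closed loops are studied in \cite{discrete}, which develops a homogeneous sector condition and a converse Lyapunov theorem for discrete dilations. General robustness results for homogeneous systems can be found in \cite{rosier}, \cite{andrieu}, \cite{levant}. For a linear plant, one may ask: \textit{is a quadratic Lyapunov function enough to prove the whole theorem?}

We show that it is. We prescribe a shrinking ellipsoid and map it onto the unit ball by a dilation. In a thin shell around this ball, the closed loop is a fixed stable linear system with a small disturbance, up to a scalar factor. Hence the ball is invariant, and every claim of the theorem is read off from the prescribed size of the ellipsoid. The linear control term adds only a bounded matrix exponential to the disturbance, so it needs neither a separate analysis nor extra hypotheses.

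The ingredients have a history. Nested invariant ellipsoids underlie the zooming quantizers of \cite{brockett}, \cite{liberzon}, and dilated ellipsoids underlie the implicit Lyapunov function method \cite{ilf}. Time-dependent scalings are used in prescribed-time control \cite{song}, \cite{chitour}. Here the time-dependent dilation appears only in the proof, while the quantizer and the feedback stay static. The treatment of the linear term is an instance of the principle that the dominant homogeneous part decides stability \cite{rosier}, \cite{andrieu}.

The contribution is thus a self-contained proof of \cite[Theorem 2]{source}, under fewer hypotheses, which uses no gradient of an implicit function, no compactness argument and no stability theorem for homogeneous systems.

Section \ref{sec:problem} states the problem, and Section \ref{sec:pre} describes the feedback. Section \ref{sec:main} contains the proof and its application to logarithmic quantizers. Two examples are given in Section \ref{sec:ex}.

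\subsection*{Notations}
We write $P\succ0$ for a symmetric positive definite matrix, and $\lambda_{\min}(P)$, $\lambda_{\max}(P)$ for its extreme eigenvalues. With $P\succ0$ specified in Section \ref{sec:pre}, $\langle x,y\rangle=x^\top Py$ and $\|x\|=\langle x,x\rangle^{1/2}$; matrices in $\R^{n\times n}$ carry the induced norm. A matrix is anti-Hurwitz if its eigenvalues have positive real parts. The class $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at zero. Finally, $[a]_+=\max\{a,0\}$, and $\overline{\mathrm{co}}$ is the closed convex hull.

\section{Problem statement}\label{sec:problem}

Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ form a controllable pair.

\begin{definition}\itshape
A quantizer is a map $\q:\R^n\to\R^n$ which, on each cell of a countable measurable partition of $\R^n$, takes a single value belonging to that cell.
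\end{definition}

Given a feedback $u:\R^n\to\R^m$, we study the system
\begin{equation}\label{eq:sys}
\dot x=f(x):=Ax+Bu(\q(x)),\qquad x(0)=x_0 .
\end{equation}
A (Filippov) solution is a locally absolutely continuous function with $\dot x(t)\in F(x(t))$ almost everywhere, where
\[
F(x)=\bigcap_{h>0}\bigcap_{N}\overline{\mathrm{co}}\,f\big(\{x':\|x'-x\|<h\}\setminus N\big)
\]
and $N$ runs over the sets of measure zero. If $f$ is measurable and locally bounded, then solutions exist for every $x_0$, and a maximal solution that stays bounded is defined for all $t\ge0$ \cite{filippov}.

We seek a condition on $\q$ under which all solutions of \eqref{eq:sys} have finite/fixed-time convergence.\footnote{As in \cite{source}, the system is called uniformly
\begin{itemize}
\item \textit{Lyapunov stable} if $\|x(t)\|\le\alpha(\|x_0\|)$ for all $t\ge0$, with some $\alpha\in\mathcal K$;
\item \textit{finite-time stable} if it is Lyapunov stable and $x(t)=\mathbf 0$ for $t\ge T(x_0)$, with $T$ locally bounded;
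\item \textit{nearly fixed-time stable} if it is Lyapunov stable and, for each $r>0$, $\|x(t)\|<r$ for $t\ge T_r$, with $T_r$ independent of $x_0$;
\item \textit{practically fixed-time stable} if there are $r,T>0$ and $\alpha\in\mathcal K$, independent of $x_0$, such that $\|x(t)\|\le r+\alpha(\|x_0\|)$ for $t\ge0$ and $\|x(t)\|\le r$ for $t\ge T$.
\end{itemize}
The property is global if $x_0$ ranges over $\R^n$, and local if $x_0$ ranges over a neighborhood of the origin.}

\section{Preliminary}\label{sec:pre}

The parameters of the feedback are chosen as in \cite{zimenko}, \cite{book} and \cite[Theorem 1]{source}. We use only the following algebraic hypotheses of that design.

\begin{assumption}\label{as}\itshape
The matrices $G_0\in\R^{n\times n}$, $Y_0\in\R^{m\times n}$ satisfy
\begin{equation}\label{eq:G0}
AG_0+BY_0=G_0A+A,\qquad G_0B=\mathbf 0,
\end{equation}
and $H:=I_n-G_0$ is anti-Hurwitz. For a degree $\mu\ge-1$, $\mu\neq0$, put
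\[
K_0=-Y_0H^{-1},\quad A_0=A+BK_0,\quad G_\dn=I_n+\mu G_0 .
\]
The number $\rho>0$ and the matrices $X\succ0$, $Y\in\R^{m\times n}$ satisfy $XG_\dn^\top+G_\dn X\succ0$ and
\begin{equation}\label{eq:LMI}
XA_0^\top\!+A_0X+Y^\top\! B^\top\!+BY+\rho(XG_\dn^\top\!+G_\dn X)=\mathbf 0 .
\end{equation}
\end{assumption}

The condition on $H$ is not an addition: \cite[Theorem 1]{source} requires $I_n+\mu G_0$ to be anti-Hurwitz for all $\mu\in[-1,1/n]$, and $H$ is the case $\mu=-1$. It also follows from controllability (Remark \ref{rem:H}).

Put $P=X^{-1}$, $K=YP$, and define the dilation $\dn(s)=e^{sG_\dn}$. Let $\el$ and $\eu$ be the minimum and the maximum of $\langle z,G_\dn z\rangle$ over $\|z\|=1$. Since $PG_\dn+G_\dn^\top P\succ0$, we have $\el>0$.

\begin{definition}\cite{book} \itshape
The canonical homogeneous norm of $x\ne\mathbf 0$ is $\|x\|_\dn=e^s$, where $s$ solves $\|\dn(-s)x\|=1$. Also, $\|\mathbf 0\|_\dn=0$.
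\end{definition}

The feedback is given by $u(\mathbf 0)=\mathbf 0$ and
\begin{equation}\label{eq:u}
u(x)=K_0x+\|x\|_\dn^{1+\mu}K\dn(-\ln\|x\|_\dn)x,\quad x\neq\mathbf 0 .
\end{equation}
The next two lemmas are standard \cite{book}. Their proofs are included to keep the paper self-contained.

\begin{lemma}\label{lem:norm}\itshape
For every $x$, the number $\|x\|_\dn$ is well defined, $\|\dn(s)x\|_\dn=e^s\|x\|_\dn$ for all $s$, and
\begin{equation}\label{eq:theta}
\|x\|=\|x\|_\dn^{\theta}\quad\text{for some }\theta=\theta(x)\in[\el,\eu].
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $x\ne\mathbf 0$, the derivative of $s\mapsto\ln\|\dn(-s)x\|$ lies in $[-\eu,-\el]$. So this function has exactly one zero, and the mean value theorem between that zero and $s=0$ gives \eqref{eq:theta}. The scaling rule follows from $\dn(s+s')=\dn(s)\dn(s')$.
\end{IEEEproof}

In particular, $\|x\|_\dn\le e^s$ if and only if $\|\dn(-s)x\|\le1$, so the sublevel sets of $\|\cdot\|_\dn$ are ellipsoids.

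\begin{lemma}\label{lem:alg}\itshape
For all $s\in\R$ and $z\in\R^n$,
\begin{gather}
A_0\dn(s)=e^{\mu s}\dn(s)A_0,\qquad \dn(s)B=e^sB,\label{eq:comm}\\
\dn(s)=e^{(1+\mu)s}e^{-\mu sH},\label{eq:H}\\
\langle z,(A_0+BK)z\rangle=-\rho\langle z,G_\dn z\rangle .\label{eq:diss}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Substituting $Y_0=K_0(G_0-I_n)$ into \eqref{eq:G0} gives $A_0G_0=(G_0+I_n)A_0$. Thus $A_0G_\dn=(G_\dn+\mu I_n)A_0$. Moreover, $G_\dn B=B$ and $G_\dn=(1+\mu)I_n-\mu H$. Exponentiation yields \eqref{eq:comm} and \eqref{eq:H}. Multiplying \eqref{eq:LMI} by $P$ on both sides yields \eqref{eq:diss}.
\end{IEEEproof}

\begin{remark}\label{rem:H}\itshape
The relations $HA_0=A_0(H+I_n)$ and $HB=B$ give $HA_0^jB=(j+1)A_0^jB$ for $j\geq 0$. By controllability, the columns of the matrices $A_0^jB$ span $\R^n$. Hence $H$ has positive integer eigenvalues, and both $H$ and $G_\dn$ are diagonalizable over $\R$.
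\end{remark}

\section{Homogeneous Control with Quantized States}\label{sec:main}

\subsection{Stability under a homogeneous error bound}

The proof has two steps. \textit{Step 1} shows that the closed loop is almost linear near the boundary of each admissible ellipsoid. \textit{Step 2} lets the ellipsoid shrink at a prescribed rate and shows that no solution leaves it.

\begin{theorem}\label{thm:main}\itshape
Let Assumption \ref{as} hold, and let $0<\tilde\rho<\rho$ and $R>0$. There exists $\epsilon>0$ such that the following is true for every quantizer satisfying
\begin{equation}\label{eq:con}
\|\q(x)-x\|_\dn\le\epsilon\|x\|_\dn,\qquad\forall x\in\R^n .
\end{equation}
If $K_0=\mathbf 0$, the system \eqref{eq:sys}, \eqref{eq:u} is
\begin{itemize}
\item globally uniformly finite-time stable for $\mu<0$;
\item globally uniformly nearly fixed-time stable for $\mu>0$.
\end{itemize}
If $K_0\ne\mathbf 0$, it is
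\begin{itemize}
\item locally uniformly finite-time stable for $\mu<0$, on the set $\|x_0\|_\dn\le R$;
\item globally uniformly practically fixed-time stable for $\mu>0$, with $\|x(t)\|_\dn\le R$ for $t\ge1/(\mu\tilde\rho R^{\mu})$.
\end{itemize}
In both finite-time cases, the settling time is at most $T(x_0)=\|x_0\|_\dn^{|\mu|}/(|\mu|\tilde\rho)$.
\end{theorem}

\begin{IEEEproof}
Let $J=(0,\infty)$ if $K_0=\mathbf 0$, and $J=\{r>0:r^\mu\ge R^\mu\}$ otherwise. Then
\[
M:=\sup_{e^s\in J}\|BK_0e^{-\mu sH}\|<\infty,
\]
because $H$ is anti-Hurwitz and, for $K_0\neq\mathbf 0$, $\mu s$ is bounded below. Write $\delta=\epsilon^{\el}$ and assume $\delta\le1/6$. The field $f$ is measurable. It is locally bounded by \eqref{eq:theta}, \eqref{eq:con} and $\mu\ge-1$.

\textit{Step 1.} Fix $s$ with $e^s\in J$. Put $z=\dn(-s)x$ and $y=\dn(-s)\q(x)$, and suppose that $z$ lies in the shell
\begin{equation}\label{eq:shell}
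1<\|z\|<1+\delta .
\end{equation}
By \eqref{eq:con} and Lemma \ref{lem:norm},
\[
\|y-z\|_\dn^{\el}\le\delta\|z\|_\dn^{\el}\le\delta\|z\|\le2\delta<1 .
\]
So \eqref{eq:theta} gives $\|y-z\|\le2\delta$. Then $1-2\delta\le\|y\|\le1+3\delta$, and \eqref{eq:theta} gives $|\ln\|y\|_\dn|\le3\delta/\el$.

By \eqref{eq:H}, the closed-loop field can be written as
\[
f(x)=A_0x+BKe^{\mu H\ln\|\q(x)\|_\dn}\q(x)+BK_0(\q(x)-x).
\]
Since $\ln\|\q(x)\|_\dn=s+\ln\|y\|_\dn$, identities \eqref{eq:comm} and \eqref{eq:H} yield
\begin{multline}\label{eq:key}
e^{-\mu s}\dn(-s)f(x)\\
=A_0z+BKe^{\mu H\ln\|y\|_\dn}y+BK_0e^{-\mu sH}(y-z).
\end{multline}
The last term has norm at most $2M\delta$. In the middle term, the exponential is $I_n+O(\delta)$ and $y=z+O(\delta)$. Hence $v=f(x)$ satisfies
\begin{equation}\label{eq:lin}
\|e^{-\mu s}\dn(-s)v-(A_0+BK)z\|\le c\delta,
\end{equation}
where $c$ does not depend on $s$, $x$, $\delta$ or $\q$. The same holds for every $v\in F(x)$, since the shell is open and the left-hand side is continuous in $(x,v)$ and convex in $v$. We fix $\epsilon$ so small that $c\delta\le(\rho-\tilde\rho)\el$.

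\textit{Step 2.} Let $a\le b$ belong to $J$, and let $x(\cdot)$ be a maximal solution with $\|x_0\|_\dn\le b$. We claim that
\begin{equation}\label{eq:bound}
\|x(t)\|_\dn\le r(t):=\max\big\{a,\,[b^{-\mu}+\mu\tilde\rho t]_+^{-1/\mu}\big\}.
\end{equation}
Put $s(t)=\ln r(t)$ and $z(t)=\dn(-s(t))x(t)$. Then $\|z(0)\|\le1$, and $s$ is continuous and piecewise smooth with $0\le-\dot s\le\tilde\rho e^{\mu s}$. For almost every $t$ at which $z(t)$ lies in the shell \eqref{eq:shell}, relations \eqref{eq:diss} and \eqref{eq:lin} give
\begin{align*}
\tfrac12\tfrac{d}{dt}\|z\|^2&=-\dot s\langle z,G_\dn z\rangle+\langle z,\dn(-s)\dot x\rangle\\
&\le e^{\mu s}\big(-(\rho-\tilde\rho)\el\|z\|^2+c\delta\|z\|\big)\le0 .
\end{align*}
To leave the unit ball, $z$ would have to increase its norm inside the shell. Therefore $\|z(t)\|\le1$, which is \eqref{eq:bound}. As $r(t)\le b$, the solution is bounded and is defined for all $t\ge0$.

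It remains to read \eqref{eq:bound} with $b=\max\{a,\|x_0\|_\dn\}$. In the first three cases of the theorem we may let $a\to0$. This gives $\|x(t)\|_\dn\le\|x_0\|_\dn$, together with
\[
\begin{aligned}
&x(t)=\mathbf 0\ \text{ for } t\ge T(x_0), &&\text{if }\mu<0,\\
&\|x(t)\|_\dn\le(\mu\tilde\rho t)^{-1/\mu}\ \text{ for } t>0, &&\text{if }\mu>0 .
\end{aligned}
\]
In the last case we take $a=R$. Then $r(t)\le\max\{R,\|x_0\|_\dn\}$ for all $t$, and $r(t)=R$ for $t\ge1/(\mu\tilde\rho R^\mu)$. Finally, \eqref{eq:theta} converts these bounds into the required bounds on $\|x(t)\|$. Indeed, $\|x\|\le\|x\|_\dn^{\el}+\|x\|_\dn^{\eu}$, and $\|x\|_\dn\le\|x_0\|_\dn$ implies $\|x\|\le\alpha(\|x_0\|)$ with $\alpha(\tau)=\tau^{\el/\eu}+\tau^{\eu/\el}$.
\end{IEEEproof}

Condition \eqref{eq:con} becomes stronger as $\epsilon$ decreases, so the conclusions hold for all sufficiently small $\epsilon$.

\begin{remark}\label{rem:compare}\itshape
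Theorem \ref{thm:main} contains \cite[Theorem 2]{source}. The latter has the same four stability conclusions, but for $K_0\ne\mathbf 0$ it also assumes $\|\q(x)-x\|\le\kappa\|x\|$ for some $\kappa\ge0$, and
\begin{equation}\label{eq:old}
\mu<\min\{\el-1,0\}\quad\text{or}\quad\mu>\max\{\eu-1,0\}.
\end{equation}
Since $G_\dn=(1+\mu)I_n-\mu H$, condition \eqref{eq:old} is equivalent, for either sign of $\mu$, to $PH+H^\top P\succ0$. Thus it asks $e^{-\tau H}$, $\tau>0$, to contract the norm $\|\cdot\|$. Identity \eqref{eq:key} shows that boundedness is enough, and boundedness always holds.
\end{remark}

\begin{remark}\itshape
The threshold for $\epsilon$ is explicit. Let $\beta=e^{|\mu|\|H\|/(2\el)}$. In Step 1, $\|y\|\le3/2$ and
\[
\|e^{\mu H\ln\|y\|_\dn}-I_n\|\le\beta^{6\delta}-1\le6\delta(\beta-1).
\]
So one can take $c=9\beta\|BK\|+2M$, and any $\epsilon>0$ with $\epsilon^{\el}\le1/6$ and $c\,\epsilon^{\el}\le(\rho-\tilde\rho)\el$ is admissible. The contribution $M$ of $K_0$ tends to zero as $R^\mu\to\infty$.
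\end{remark}

\subsection{Logarithmic quantization}

For $\zeta_0>0$ and $\sigma\in(0,1)$, let $p_i=\zeta_0\big(\tfrac{1-\sigma}{1+\sigma}\big)^i$, $i\in\mathbb Z$. The logarithmic quantizer \cite{elia}, \cite{fu} is the odd function $q:\R\to\R$ equal to $p_i$ on $\big(\tfrac{p_i}{1+\sigma},\tfrac{p_i}{1-\sigma}\big]$. It satisfies $|q(\phi)-\phi|\le\sigma|\phi|$. By Remark \ref{rem:H}, there is a real matrix $\Gamma$ such that $\Gamma^{-1}G_\dn\Gamma$ is diagonal. Following \cite{source}, put
\begin{equation}\label{eq:log}
\q(x)=\Gamma[q(\xi_1),\dots,q(\xi_n)]^\top,\qquad\xi=\Gamma^{-1}x .
\end{equation}
That this quantizer satisfies \eqref{eq:con} for small $\sigma$ is shown in \cite[Lemma 1 and Corollary 1]{source}. Writing the error as a diagonal uncertainty, as in \cite{fu}, shortens this argument as well.

\begin{corollary}\itshape
Let Assumption \ref{as} hold, let $0<\epsilon\le1$, and put $k=\big(\lambda_{\max}(\Gamma^\top P\Gamma)/\lambda_{\min}(\Gamma^\top P\Gamma)\big)^{1/2}$. If $k\sigma\le\epsilon^{\eu}$, then \eqref{eq:log} satisfies \eqref{eq:con}. Hence Theorem \ref{thm:main} applies to \eqref{eq:log} for all sufficiently small $\sigma$.
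\end{corollary}
\begin{IEEEproof}
We have $\q(\mathbf 0)=\mathbf 0$. Fix $x=\dn(s)z$ with $\|z\|=1$. Then $\q(x)-x=\Delta x$, where $\Delta=\Gamma D\Gamma^{-1}$ and $D$ is diagonal with entries in $[-\sigma,\sigma]$. The matrix $\Delta$ commutes with $\dn(s)$, and $\|\Delta z\|\le k\sigma\le\epsilon^{\eu}$. By Lemma \ref{lem:norm}, $\|\Delta x\|_\dn=e^s\|\Delta z\|_\dn\le\epsilon\|x\|_\dn$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

The first example shows that \eqref{eq:old} excludes some valid designs. Consider the oscillator
\[
A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right],\quad
B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right],\quad
G_0=\left[\begin{smallmatrix}-1&0\\0&0\end{smallmatrix}\right],\quad
Y_0=[-2,\ 0].
\]
Here $H=\mathrm{diag}(2,1)$ and $K_0=[1,\ 0]$. For $\mu=\pm1/4$, take $\rho=0.95/(1-\mu)$ and
\[
X=\left[\begin{smallmatrix}1&-0.95\\-0.95&1\end{smallmatrix}\right],\qquad
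Y=[\,0.95\rho(2-\mu)-1,\ -\rho\,].
\]
Then \eqref{eq:LMI} holds. The matrix $XG_\dn^\top+G_\dn X$ has a positive diagonal and determinant $4(1-\mu)-0.95^2(2-\mu)^2>0$. So Theorem \ref{thm:main} applies. However, $\det(XH^\top+HX)=8-9\cdot0.95^2<0$, and by Remark \ref{rem:compare} condition \eqref{eq:old} fails for both degrees.

The second example shows that, for $K_0\ne\mathbf 0$, the words ``locally'' and ``practically'' cannot be dropped in general. Let $n=m=1$, $A=B=Y_0=X=1$, $G_0=0$ and $Y=-\rho$. With the logarithmic quantizer, the closed loop on the cell of $p_i$ is
\[
\dot x=x-p_i-\rho p_i^{1+\mu}.
\]
Whenever $\rho p_i^\mu<\sigma$, the point $p_i(1+\rho p_i^\mu)$ is an equilibrium interior to this cell. Hence, for every $\sigma$, there are arbitrarily large equilibria if $\mu<0$, and arbitrarily small nonzero equilibria if $\mu>0$.

\section{Conclusion}

The theorem of \cite{source} on homogeneous control with quantized states has been reduced to the rescaling identity \eqref{eq:key} and the invariance of a ball. For the feedback of Assumption \ref{as}, a sufficiently small relative error in the homogeneous norm is the only condition needed on the quantizer. It gives global finite-time or nearly fixed-time stability if $K_0=\mathbf 0$, and local finite-time or practical fixed-time stability otherwise. The threshold obtained for the error is explicit but has not been optimized.

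\end{document}
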